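\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ginf}{\mathsf{G}_{\infty}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tod}{\xrightarrow{\ d\ }}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Bootstrap Validity for Sketched SVD}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
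\end{center}

\begin{abstract}
A sketched singular value decomposition (SVD) is cheap to compute, but it carries a random error that the user cannot observe. Lopes, Erichson, and Mahoney (2020) proposed to estimate this error by resampling the rows of the sketch. They proved that the resulting bounds for the singular values, and for the left and right singular vectors, have asymptotically exact coverage. This paper gives a short proof of their theorem at full strength. The resampling step is itself a sketched SVD, and a bias-variance inequality lets a single limit theorem serve for both the sketch and the bootstrap. All three errors are then read off from one exact eigenvector identity. The proof uses no matrix calculus and quotes no result about the bootstrap. It also relaxes the growth condition for row sampling from $o(t^{1/8})$ to $o(t^{1/4})$, where $t$ is the sketch size, and an example shows that the new rate is sharp.
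\end{abstract}

\section{Introduction}

Randomized sketching is now a standard way to approximate the SVD of a matrix that is too large to factor directly \citep{HMT,MT}. The speed is paid for with a random error, and worst-case bounds say little about the size of this error on a particular input. For this reason, \citet{LEM} introduced a bootstrap method that estimates the error from the sketch alone. Their main theorem states that the estimates cover the true errors with the nominal probability in the limit.

The original proof takes eight lemmas, in large part because each limit is derived once for the sketch and again, conditionally, for the bootstrap. The aim of this paper is to prove the theorem with a single limit computation. (The two arguments are compared in Section~\ref{sec:contrib}.)

\subsection{Preliminaries on the Sketched SVD}

\paragraph{Exact SVD.} For a real matrix $A$ with $d$ columns, let $\sigma_1\geq\dots\geq\sigma_d\geq 0$ and orthonormal vectors $v_1,\dots,v_d\in\R^d$ satisfy $A^\top Av_j=\sigma_j^2v_j$, and put $u_j:=Av_j/\|Av_j\|$. Here and below, $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix, or array. The zero vector is normalized to zero, and signs and ties are settled by an arbitrary measurable rule.

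\paragraph{Sketched SVD.} A sketch of $A\in\R^{n\times d}$ is a matrix $\tilde A=SA$, where $S\in\R^{t\times n}$ has i.i.d.\ rows. In a \emph{Gaussian random projection}, each row of $S$ is $N(0,\frac1tI_n)$. In \emph{row sampling}, each row equals $e_l/\sqrt{tp_l}$ with probability $p_l$, for $l=1,\dots,n$. Both choices give $\E[\tilde A^\top\tilde A]=A^\top A$. The sketched SVD consists of the singular values $\tilde\sigma_j$ and right singular vectors $\tilde v_j$ of $\tilde A$, together with $\tilde u_j:=A\tilde v_j/\|A\tilde v_j\|$.

\subsection{The Errors to Be Estimated}

Let $\rho_{\sin}(w,w'):=\sqrt{1-(w^\top w')^2}$ denote the sine distance. For $k\leq d$ and a set of indices $\J\subset\{1,\dots,k\}$, the three errors of interest are
\begin{equation}\label{eqn:errors}
\tilde\e_U:=\max_{j\in\J}\rho_{\sin}(\tilde u_j,u_j),\qquad
\tilde\e_\Sigma:=\max_{j\in\J}|\tilde\sigma_j-\sigma_j|,\qquad
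\tilde\e_V:=\max_{j\in\J}\rho_{\sin}(\tilde v_j,v_j).
\end{equation}
Given $\alpha\in(0,1)$, the task is to compute from $\tilde A$ an upper bound on each error that holds with probability close to $1-\alpha$.

\subsection{Contributions and Related Work}\label{sec:contrib}

The contribution is a simpler proof of Theorem~1 of \citet{LEM}, whose argument is the only earlier proof that we know of. The simplification comes from three changes.
\begin{enumerate}
\item \emph{The bootstrap needs no limit theory of its own.} We attach to each sketching problem $\pi$ a number $D(\pi)$, built from moments of the sketch, and find the limiting error distribution as $D(\pi)\to0$. The bootstrap is another sketching problem $\pi^*$, and it satisfies $\E[D(\pi^*)]\leq 2D(\pi)$. This inequality replaces the conditional central limit theorem, the conditional Slutsky lemma, the bootstrap law of large numbers, and the three bootstrap expansions of the original proof.
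\item \emph{Nothing is differentiated.} The identity
\[
v_i^\top(\tilde A^\top\tilde A-A^\top A)\tilde v_j=(\tilde\sigma_j^2-\sigma_i^2)\,v_i^\top\tilde v_j
\]
yields all three errors with no remainder term. It replaces the differentiability theorem for eigenvalues and eigenprojections, and the formulas for their differentials.
\item \emph{Quantiles need not be shown to converge.} Coverage is decided by the fraction of bootstrap errors that fall below the true error, and this fraction is asymptotically uniform.
\end{enumerate}
The only limit theorems quoted are those of Lyapunov and P\'olya, along with Slutsky's lemma and the continuous mapping theorem.

\paragraph{Other related work.} Each of the three changes has classical roots. The principle of validating a bootstrap by proving a limit theorem along all nearby sequences of distributions appears in \citet{BF} and \citet{Beran84}; see also \citet[Theorem~1.2.1]{PRW}. The closest precedent is \citet{BS}, who treat functions of a covariance matrix for samples from a fixed population. In the present setting the distribution of the rows varies with $n$ and need not converge, and the quantity $D$ is what makes the principle easy to apply. The eigenvector identity is the one underlying the perturbation bounds of \citet{DK}, and the limiting formulas it produces are familiar from \citet{Anderson}. The uniformity of bootstrap $p$-values is the basis of prepivoting \citep{Beran87}, and the binomial treatment of finitely many resamples is due to \citet{Hall}. General results on that step are given by \citet{BK} and \citet{PK}.

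Within the sketching literature, \citet{LWM} and \citet{NKK} prove coverage theorems for least squares and ridge regression, by way of Gaussian limits for both the estimator and its conditional bootstrap distribution. \citet{WZD} derive limiting distributions for sketched eigenvalues and eigenvectors under many types of sketches, and base their inference on the normal approximation.

\section{The Bootstrap Method}\label{sec:method}

\paragraph{Algorithm 1 \citep{LEM}.} Given the sketch $\tilde A$, repeat the following steps independently for $b=1,\dots,B$.
\begin{enumerate}
\item Draw $t$ rows of $\tilde A$ uniformly with replacement, and stack them into a matrix $\tilde A^*$. Let $\tilde\sigma_j^*$ and $\tilde v_j^*$ be its singular values and right singular vectors.
\item With $\breve u_j:=\tilde A\tilde v_j/\|\tilde A\tilde v_j\|$ and $\breve u_j^*:=\tilde A\tilde v_j^*/\|\tilde A\tilde v_j^*\|$, record
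\begin{equation}\label{eqn:booterrors}
\tilde\e_{U,b}^*:=\max_{j\in\J}\rho_{\sin}(\breve u_j^*,\breve u_j),\quad
\tilde\e_{\Sigma,b}^*:=\max_{j\in\J}|\tilde\sigma_j^*-\tilde\sigma_j|,\quad
\tilde\e_{V,b}^*:=\max_{j\in\J}\rho_{\sin}(\tilde v_j^*,\tilde v_j).
\end{equation}
\end{enumerate}
The output $\widehat q_U$ is the empirical $(1-\alpha)$-quantile of $\tilde\e_{U,1}^*,\dots,\tilde\e_{U,B}^*$, that is, the $\lceil(1-\alpha)B\rceil$th smallest of these numbers. The outputs $\widehat q_\Sigma$ and $\widehat q_V$ are defined in the same way.

\paragraph{Intuition.} The matrix $\tilde A^*$ is a uniform row-sampling sketch of $\tilde A$. The exact SVD of $\tilde A$ is $(\breve u_j,\tilde\sigma_j,\tilde v_j)_j$, and its sketched SVD is $(\breve u_j^*,\tilde\sigma_j^*,\tilde v_j^*)_j$. Thus \eqref{eqn:booterrors} is exactly \eqref{eqn:errors}, with the pair $(\tilde A,\tilde A^*)$ in place of $(A,\tilde A)$. A result about the errors \eqref{eqn:errors} that is uniform enough in the input will therefore describe the bootstrap as well.

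\section{Theory}\label{sec:theory}

\paragraph{Theoretical setup.} Consider deterministic matrices $A_n\in\R^{n\times d}$ and sketching matrices $S_n\in\R^{t_n\times n}$, and run Algorithm~1 with $B_n$ resamples. The dimension $d\geq2$, the number $k$, and the set $\J$ do not depend on $n$, while $t_n\to\infty$ and $B_n\to\infty$ at arbitrary rates.\footnote{The condition $d\geq2$ is implicit in \citet{LEM}, since both singular vector errors vanish when $d=1$. Our proof for the singular values does not use it.} We usually omit $n$ from the notation for singular values, singular vectors, and errors.

\paragraph{Assumption RP.} \emph{The matrices $\frac1nA_n^\top A_n$ converge to a matrix $\Ginf$ whose eigenvalues satisfy $\lambda_1>\dots>\lambda_d>0$.}

\medskip
Let $\sv_1,\dots,\sv_d$ be corresponding unit eigenvectors of $\Ginf$. Write $a_1,\dots,a_n$ for the rows of $A_n$, and $\tilde r_n$ for the first row of $\sqrt{t_n/n}\,S_nA_n$.

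\paragraph{Assumption RS.} \emph{Assumption RP holds. For every $C\in\R^{d\times d}$, the limit $\ell(C):=\lim_n\var(\tilde r_n^\top C\tilde r_n)$ exists and is finite, with $\ell(\sv_1\sv_1^\top)>0$ and $\ell(\sv_1\sv_2^\top)>0$. In addition,}
\begin{equation}\label{eqn:growth}
\kappa_n:=\max_{1\leq l\leq n}\frac{\|a_l\|}{\sqrt{np_l}}=o(t_n^{1/4}).
\end{equation}

\paragraph{Remarks.} These are the assumptions of \citet{LEM}, except that they require $\kappa_n=o(t_n^{1/8})$. Hence the following statement contains their theorem.

\begin{theorem}\label{thm:main}
Let $S_n$ be either a Gaussian random projection under Assumption RP, or a row-sampling matrix under Assumption RS. If $1\in\J$ and $\alpha\in(0,1)$, then as $n\to\infty$, the outputs of Algorithm~1 satisfy
\begin{align}
\P(\tilde\e_U\leq\widehat q_U)&\to1-\alpha,\label{eqn:limU}\\
\P(\tilde\e_\Sigma\leq\widehat q_\Sigma)&\to1-\alpha,\label{eqn:limS}\\
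\P(\tilde\e_V\leq\widehat q_V)&\to1-\alpha,\label{eqn:limV}
\end{align}
where the probability is over both the sketch and the resampling.
\end{theorem}

\paragraph{Remarks.} The proof is in Appendices~\ref{sec:mainproof} and~\ref{sec:intermediate}. The type of sketch enters only through the moment calculation in Lemma~\ref{lem:moments}. Appendix~\ref{sec:extra}, which is not needed for the proof, shows that $o(t_n^{1/4})$ cannot be replaced with $\mathcal O(t_n^{1/4})$ in \eqref{eqn:growth}, and gives the limiting coverage when $B$ is fixed.

\section{Conclusion}

Bootstrap error estimation for a sketched SVD amounts to running the same algorithm on the sketch, and on average this at most doubles the quantity that controls the error distribution. As a result, one application of the central limit theorem and one algebraic identity prove all three coverage statements, under a growth condition that cannot be improved.

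\begin{thebibliography}{99}
\small

\bibitem[Anderson(1963)]{Anderson}
T.~W. Anderson. Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.}, 34:122--148, 1963.

\bibitem[Beran(1984)]{Beran84}
R.~Beran. Bootstrap methods in statistics. \emph{Jahresber. Deutsch. Math.-Verein.}, 86:14--30, 1984.

\bibitem[Beran(1987)]{Beran87}
R.~Beran. Prepivoting to reduce level error of confidence sets. \emph{Biometrika}, 74:457--468, 1987.

\bibitem[Beran and Srivastava(1985)]{BS}
R.~Beran and M.~S. Srivastava. Bootstrap tests and confidence regions for functions of a covariance matrix. \emph{Ann. Statist.}, 13:95--115, 1985.

\bibitem[Bickel and Freedman(1981)]{BF}
P.~J. Bickel and D.~A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.}, 9:1196--1217, 1981.

\bibitem[B\"ucher and Kojadinovic(2019)]{BK}
A.~B\"ucher and I.~Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{J. Theoret. Probab.}, 32:1145--1165, 2019. arXiv:1706.01031.

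\bibitem[Davis and Kahan(1970)]{DK}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem[Halko et~al.(2011)]{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53:217--288, 2011.

\bibitem[Hall(1986)]{Hall}
P.~Hall. On the number of bootstrap simulations required to construct a confidence interval. \emph{Ann. Statist.}, 14:1453--1462, 1986.

\bibitem[Lopes et~al.(2018)]{LWM}
M.~E. Lopes, S.~Wang, and M.~W. Mahoney. Error estimation for randomized least-squares algorithms via the bootstrap. In \emph{ICML}, 2018. arXiv:1803.08021.

\bibitem[Lopes et~al.(2020)]{LEM}
M.~E. Lopes, N.~B. Erichson, and M.~W. Mahoney. Error estimation for sketched SVD via the bootstrap. In \emph{ICML}, PMLR 119:6382--6392, 2020. arXiv:2003.04937.

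\bibitem[Martinsson and Tropp(2020)]{MT}
P.-G. Martinsson and J.~A. Tropp. Randomized numerical linear algebra: Foundations and algorithms. \emph{Acta Numer.}, 29:403--572, 2020.

\bibitem[Narahara et~al.(2026)]{NKK}
A.~Narahara, T.~Kawashima, and T.~Kanamori. Bootstrap error estimation and sketch-size selection for sketched ridge regression. arXiv:2608.15478, 2026.

\bibitem[Paul and Kuchibhotla(2026)]{PK}
M.~Paul and A.~K. Kuchibhotla. On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229, 2026.

\bibitem[Politis et~al.(1999)]{PRW}
D.~N. Politis, J.~P. Romano, and M.~Wolf. \emph{Subsampling}. Springer, 1999.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wang et~al.(2024)]{WZD}
L.~Wang, Z.~Zhang, and E.~Dobriban. Inference in randomized least squares and PCA via normality of quadratic forms. arXiv:2404.00912, 2024.

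\end{thebibliography}

\appendix

\section{Proofs}

Section~\ref{sec:mainproof} deduces Theorem~\ref{thm:main} from two lemmas, which are stated and proved in Section~\ref{sec:intermediate}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\subsubsection{Notation and terminology}

Fix one of the three errors in \eqref{eqn:errors}, and write $\tilde\e$, $\tilde\e_b^*$, and $\widehat q$ without the label $U$, $\Sigma$, or $V$.

\paragraph{Sketching problems.} A \emph{problem} $\pi$ consists of a deterministic matrix $A$ with $d$ columns, and the distribution of a random matrix $\tilde A\in\R^{t\times d}$ with $\E[\tilde A^\top\tilde A]=A^\top A$ whose rows are i.i.d.\ with finite eighth moments. The size $t$, the number of rows of $A$, and the rule for signs and ties may all depend on $\pi$. Each problem has an error $\tilde\e$ given by \eqref{eqn:errors}, and we put
\[
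F_\pi(s):=\P\big(\sqrt t\,\tilde\e<s\big).
\]
Let $\pi_n$ be the problem with $A=A_n/\sqrt n$ and $\tilde A=S_nA_n/\sqrt n$. Dividing by $\sqrt n$ does not change the events in Theorem~\ref{thm:main}, so we work with $\pi_n$ from now on.

\paragraph{Moments.} For any problem, let $x_1,\dots,x_t\in\R^d$ be the rows of $\sqrt t\,\tilde A$, and let
\[
y_l:=\big(x_lx_l^\top,\ x_l^{\otimes4}\big)
\]
list all products of two and of four coordinates of $x_l$. Then $\|y_l\|^2=\|x_l\|^4+\|x_l\|^8$. Lemma~\ref{lem:moments} shows that along $\pi_n$, the mean $\E[y_1]$ converges to a limit $\mathsf m=(\Ginf,\mathsf M)$. For an arbitrary problem, define
\begin{equation}\label{eqn:D}
D(\pi):=\big\|\E[y_1]-\mathsf m\big\|^2+\tfrac1t\,\E\|y_1\|^2.
\end{equation}
By the bias-variance decomposition, the average $\bar y:=\frac1t\sum_{l=1}^ty_l$ satisfies
\begin{equation}\label{eqn:bv}
\E\|\bar y-\mathsf m\|^2=\big\|\E[y_1]-\mathsf m\big\|^2+\tfrac1t\,\E\big\|y_1-\E[y_1]\big\|^2\leq D(\pi).
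\end{equation}

\subsubsection{Proof of the limits \eqref{eqn:limU}, \eqref{eqn:limS}, and \eqref{eqn:limV}}

Lemma~\ref{lem:moments} gives $D(\pi_n)\to0$. Lemma~\ref{lem:limit} gives a random variable $\xi$ with a continuous distribution function $F$, such that for every $\eta>0$ there is a $\delta>0$ for which all problems $\pi$ satisfy
\begin{equation}\label{eqn:uniform}
D(\pi)<\delta\quad\Longrightarrow\quad\sup_{s\in\R}|F_\pi(s)-F(s)|\leq\eta.
\end{equation}
In particular, the scaled error $T_n:=\sqrt{t_n}\,\tilde\e$ of $\pi_n$ converges in distribution to $\xi$.

Given the sketch $\tilde A$ of $\pi_n$, let $\pi_n^*$ be the problem with input $\tilde A$ and sketch $\tilde A^*$. The rows of $\sqrt{t_n}\,\tilde A^*$ are drawn uniformly from $x_1,\dots,x_{t_n}$, so the expectations in \eqref{eqn:D} become averages. Hence, by \eqref{eqn:bv},
\begin{equation}\label{eqn:double}
\E[D(\pi_n^*)]=\E\bigg[\|\bar y-\mathsf m\|^2+\frac1{t_n^2}\sum_{l=1}^{t_n}\|y_l\|^2\bigg]\leq2D(\pi_n).
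\end{equation}

Since $\widehat q$ is the $\lceil(1-\alpha)B_n\rceil$th smallest bootstrap error, we have
\begin{equation}\label{eqn:rank}
\tilde\e\leq\widehat q\quad\Longleftrightarrow\quad R_n:=\frac1{B_n}\sum_{b=1}^{B_n}1\{\tilde\e_b^*<\tilde\e\}<1-\alpha.
\end{equation}
Given $\tilde A$, the error $\tilde\e$ is fixed, and the $\tilde\e_b^*$ are independent copies of the error of $\pi_n^*$, as noted in Section~\ref{sec:method}. So $B_nR_n$ is conditionally binomial, with $B_n$ trials and success probability $\theta_n:=F_{\pi_n^*}(T_n)$. This gives $\E(R_n-\theta_n)^2\leq1/(4B_n)\to0$. Also, by \eqref{eqn:uniform}, \eqref{eqn:double}, and Markov's inequality, for every $\eta>0$,
\[
\P\big(|\theta_n-F(T_n)|>\eta\big)\leq\P\big(D(\pi_n^*)\geq\delta\big)\leq2D(\pi_n)/\delta\to0.
\]
Therefore
\[
R_n=F(T_n)+o_{\P}(1)\tod F(\xi).
\]
Because $F$ is continuous, $F(\xi)$ is uniform on $[0,1]$. Thus $\P(R_n<1-\alpha)\to1-\alpha$, and \eqref{eqn:rank} completes the proof.\qed

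\subsection{Intermediate results}\label{sec:intermediate}

We use two textbook facts \citep[Proposition~2.27 and Lemma~2.11]{vdV}.

\begin{fact}[Lyapunov's central limit theorem]\label{fact:clt}
Let $X_1,\dots,X_t$ be i.i.d.\ centered random vectors in a fixed Euclidean space, where $t$ and their distribution vary along a sequence. If $\cov(X_1)\to\Gamma$ and $\frac1t\E\|X_1\|^4\to0$, then $t^{-1/2}\sum_{l=1}^tX_l\tod N(0,\Gamma)$. The limit $\Gamma$ may be singular.
\end{fact}

\begin{fact}[P\'olya's theorem]\label{fact:polya}
If $T_n\tod\xi$ and $\xi$ has a continuous distribution function $F$, then $\sup_{s\in\R}|\P(T_n<s)-F(s)|\to0$.
\end{fact}

The first lemma restates the assumptions in terms of moments.

\begin{lemma}\label{lem:moments}
Under the conditions of Theorem~\ref{thm:main}, the following hold along the sequence $\pi_n$. The mean $\E[y_1]$ converges to a limit $\mathsf m=(\Ginf,\mathsf M)$, and $D(\pi_n)\to0$. Moreover, $\var(\sv_i^\top x_1x_1^\top\sv_1)$ has a positive limit for $i=1,2$.
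\end{lemma}

\begin{proof}
Here $x_1=\tilde r_n$, and $\E[x_1x_1^\top]=G_n:=\frac1nA_n^\top A_n\to\Ginf$. For the first two claims, it is enough to show that $\E[x_1^{\otimes4}]$ converges and that $\E\|y_1\|^2=o(t_n)$.

For a Gaussian projection, $x_1\sim N(0,G_n)$, so all moments of $x_1$ converge to those of $N(0,\Ginf)$. In particular, $\E\|y_1\|^2$ is bounded, and the two variances tend to $2\lambda_1^2$ and $\lambda_1\lambda_2$.

For row sampling, $\E(x_1^\top Cx_1)^2\to\ell(C)+\tr(C\Ginf)^2$ for every $C$. By polarization, $\E[(x_1^\top Cx_1)(x_1^\top C'x_1)]$ converges for all $C$ and $C'$, so $\E[x_1^{\otimes4}]$ converges. In particular, $\E\|x_1\|^4$ is bounded. Since $\|x_1\|\leq\kappa_n$, it follows that
\[
\E\|y_1\|^2\leq(1+\kappa_n^4)\,\E\|x_1\|^4=o(t_n).
\]
The two variances tend to $\ell(\sv_1\sv_1^\top)$ and $\ell(\sv_1\sv_2^\top)$, which are positive by assumption.
\end{proof}

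The second lemma is the only place where a central limit theorem is used.

\begin{lemma}\label{lem:limit}
Under the conditions of Theorem~\ref{thm:main}, there is a random variable $\xi$ with a continuous distribution function $F$ such that $\sup_s|F_\pi(s)-F(s)|\to0$ as $D(\pi)\to0$, in the sense of \eqref{eqn:uniform}.
\end{lemma}

\begin{proof}
Take an arbitrary sequence of problems with $D(\pi)\to0$, and suppress its index. By Fact~\ref{fact:polya}, it suffices to show that $\sqrt t\,\tilde\e\tod\xi$, where $\xi$ has no atoms and does not depend on the sequence.

\medskip\noindent\emph{The Gram matrix.} Put $G:=A^\top A=\E[x_1x_1^\top]$ and $\tilde G:=\tilde A^\top\tilde A=\frac1t\sum_lx_lx_l^\top$. By \eqref{eqn:D}, we have $G\to\Ginf$, the covariance array of $x_1x_1^\top$ tends to $\mathsf M-\Ginf\otimes\Ginf$, and
\[
\tfrac1t\,\E\|x_1x_1^\top-G\|^4\leq\tfrac{16}t\,\E\|x_1\|^8\leq16D(\pi)\to0.
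\]
So Fact~\ref{fact:clt} gives
\[
W:=\sqrt t\,(\tilde G-G)\tod\sZ,
\]
where $\sZ$ is a centered Gaussian matrix whose distribution depends only on $\mathsf m$. Write $\sz_{ij}:=\sv_i^\top\sZ\sv_j$. By Lemma~\ref{lem:moments}, the variables $\sz_{11}$ and $\sz_{21}$ have positive variance.

\medskip\noindent\emph{The three errors.} Signs do not affect the errors, so we may assume that $v_i^\top\sv_i\geq0$ and $\tilde v_i^\top\sv_i\geq0$ for all $i$. Every limit point of the bounded sequence $(\sigma_i^2,v_i)_{i\leq d}$ is an ordered spectral decomposition of $\Ginf$ with this sign convention, and there is only one because the $\lambda_i$ are distinct. Thus $(\sigma_i^2,v_i)\to(\lambda_i,\sv_i)$. This argument shows that the decomposition is continuous at $\Ginf$. Since $\tilde G\to\Ginf$ in probability by \eqref{eqn:bv}, we also have $(\tilde\sigma_i^2,\tilde v_i)\to(\lambda_i,\sv_i)$ in probability. In particular, $c_{ij}:=v_i^\top\tilde v_j\to1\{i=j\}$ in probability.

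The equations $Gv_i=\sigma_i^2v_i$ and $\tilde G\tilde v_j=\tilde\sigma_j^2\tilde v_j$ give the exact identity
\[
v_i^\top W\tilde v_j=\sqrt t\,(\tilde\sigma_j^2-\sigma_i^2)\,c_{ij}.
\]
Divide it by $(\tilde\sigma_j+\sigma_j)c_{jj}$ when $i=j$, and by $\tilde\sigma_j^2-\sigma_i^2$ when $i\neq j$. These divisors have non-zero limits in probability, so Slutsky's lemma gives, jointly in all $i$ and $j$,
\begin{equation}\label{eqn:joint}
\sqrt t\,(\tilde\sigma_j-\sigma_j)\tod\frac{\sz_{jj}}{2\sqrt{\lambda_j}},
\qquad
\sqrt t\,c_{ij}\tod\frac{\sz_{ij}}{\lambda_j-\lambda_i}\quad(i\neq j).
\end{equation}
Eventually $A$ has rank $d$, and then $\tilde v_j=\sum_ic_{ij}v_i$ and $A\tilde v_j=\sum_i\sigma_ic_{ij}u_i$ are both orthonormal expansions. Hence
\[
\rho_{\sin}(\tilde v_j,v_j)^2=\sum_{i\neq j}c_{ij}^2,
\qquad
\rho_{\sin}(\tilde u_j,u_j)^2=\frac{\sum_{i\neq j}\sigma_i^2c_{ij}^2}{\sum_i\sigma_i^2c_{ij}^2},
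\]
and the last denominator tends to $\lambda_j$ in probability. By \eqref{eqn:joint} and the continuous mapping theorem, $\sqrt t\,\tilde\e\tod\xi:=h(\sZ)$, where in the cases $U$, $\Sigma$, and $V$ respectively, $h(\sZ)$ equals
\[
\max_{j\in\J}\bigg(\sum_{i\neq j}\frac{\lambda_i\,\sz_{ij}^2}{\lambda_j(\lambda_j-\lambda_i)^2}\bigg)^{1/2},
\qquad
\max_{j\in\J}\frac{|\sz_{jj}|}{2\sqrt{\lambda_j}},
\qquad
\max_{j\in\J}\bigg(\sum_{i\neq j}\frac{\sz_{ij}^2}{(\lambda_j-\lambda_i)^2}\bigg)^{1/2}.
\]

\medskip\noindent\emph{No atoms.} Almost surely $\sz_{11}$ and $\sz_{21}$ are non-zero, and so $\xi>0$ because $1\in\J$. Write $\sZ=L(g)$, where $L$ is linear and $g$ is a standard Gaussian vector. Since $h$ is positively homogeneous,
\[
\xi=\|g\|\cdot h\big(L(g/\|g\|)\big).
\]
The two factors are independent, the first has a density, and the second is almost surely positive. Conditioning on the second factor gives $\P(\xi=s)=0$ for every $s$.
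\end{proof}

\section{Additional results}\label{sec:extra}

\subsection{Example showing that the growth condition is sharp}

Let $d=2$, $\J=\{1\}$, $t_n=n$, and $p_l=1/n$. Take $a_1=(n^{1/4},0)$, and $a_l=(2,(-1)^l)$ for $2\leq l\leq n$. Then $\tilde r_n$ is a uniformly chosen row of $A_n$, and
\[
\tfrac1nA_n^\top A_n=\operatorname{diag}(4+n^{-1/2},\,1)+\mathcal O(1/n),
\qquad
\E[\tilde r_n^{\otimes4}]\to(1,0)^{\otimes4}+\tfrac12(2,1)^{\otimes4}+\tfrac12(2,-1)^{\otimes4}.
\]
So every limit $\ell(C)$ exists, with $\ell(\sv_1\sv_1^\top)=1$ and $\ell(\sv_1\sv_2^\top)=4$. Thus Assumption RS holds, except that $\kappa_n=t_n^{1/4}$ for large $n$.

Condition on the event $\mathcal E_n$ that the sketch omits $a_1$, which has probability tending to $1/e$. In the scaling of $\pi_n$, the Gram matrices of $\tilde A$ and $\tilde A^*$ then both have the form
\[
\begin{pmatrix}4&2s\\2s&1\end{pmatrix},
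\]
where $s$ is the average of the sampled or resampled signs. In both cases $\E[s^2\,|\,\mathcal E_n]=\mathcal O(1/n)$, and the top eigenvalue is $4+\mathcal O(s^2)$. Hence $\tilde\sigma_1$ and $\tilde\sigma_1^*$ both equal $2+\mathcal O_{\P}(1/n)$, whereas $\sigma_1=2+\frac14n^{-1/2}+\mathcal O(1/n)$. For the singular value error, this gives
\[
\E[1-R_n\,|\,\mathcal E_n]=\P(\tilde\e_{\Sigma,1}^*\geq\tilde\e_\Sigma\,|\,\mathcal E_n)\to0.
\]
By \eqref{eqn:rank} and Markov's inequality, $\limsup_n\P(\tilde\e_\Sigma\leq\widehat q_\Sigma)\leq1-1/e$. So the limit \eqref{eqn:limS} fails for every $\alpha<1/e$.

\subsection{Coverage for a fixed number of resamples}

The proof of Theorem~\ref{thm:main} shows that $\theta_n$ is asymptotically uniform on $[0,1]$ without using $B_n\to\infty$. If $B_n=B$ is fixed, then as in \citet{Hall}, for each $m\in\{0,\dots,B\}$,
\[
\P(BR_n=m)\to\int_0^1\binom Bm\theta^m(1-\theta)^{B-m}\,d\theta=\frac1{B+1}.
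\]
By \eqref{eqn:rank}, each of the three coverage probabilities tends to $\lceil(1-\alpha)B\rceil/(B+1)$. For the values $B=30$ and $\alpha=0.05$ used in the experiments of \citet{LEM}, this limit is $29/31\approx0.935$.

\end{document}
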